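\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{problem}{Problem}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\poly}{\operatorname{poly}}

\begin{document}
\title[Secure State-Reconstruction and Geometric Multiplicity]{Nearly Tight Conditional Lower Bounds for Secure State-Reconstruction in Terms of Geometric Multiplicity}
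\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper asks how the cost of reconstructing the state of a linear system from corrupted measurements grows with the largest geometric multiplicity $g$ of its eigenvalues. Mao, Mitra, Sundaram, and Tabuada gave a polynomial-time algorithm for $2s$-sparse observable systems with at most $s$ attacked sensors when $g=1$, and conjectured that the general case is intractable. Assuming that approximating the shortest vector problem in $k$-dimensional lattices within a factor $k^8$ takes exponential time in the worst case, we rule out running time $2^{o(g/\log g)}$, even with at most $3g$ scalar sensors. The bound holds for every efficiently constructible sequence of system matrices with multiplicities $g=1,2,\dots$. It is nearly tight, since a randomized algorithm takes expected time $2^g$ times a polynomial. Thus polynomial time extends to systems with $n$ states and $g=O(\log n)$ and, under the same assumption, not to $g=\omega(\log n\log\log n)$. Under an average-case knapsack assumption, both logarithmic gaps close.
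\end{abstract}
\maketitle

\section{INTRODUCTION}

A controller whose sensors may have been taken over by an adversary has to recover the state of the plant without knowing which measurements to trust. This is the Secure State-Reconstruction (SSR) problem. The state is determined under every attack on $s$ sensors exactly when the system is $2s$-sparse observable, that is, when it stays observable after any $2s$ sensors are deleted~\cite{FTD,CWH,ST}. This condition says nothing about the time needed to find the state.

Mao, Mitra, Sundaram, and Tabuada~\cite{MMST} related that time to the eigenstructure of the system matrix $\bA$. They showed that the SSR problem is NP-hard without observability assumptions, and that it takes polynomial time for $2s$-sparse observable systems whose eigenvalues all have geometric multiplicity one. They conjectured that it is intractable for sparse observable systems on which their majority vote is unavailable. Geometric multiplicity also appears in the work of Zhang, Xia, and Liu~\cite{ZXL} on the complexity of verifying sparse observability.

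For $\bA=\mathbf{I}_g$, the conjecture concerns decoding a real linear code of dimension $g$ within half its minimum distance. Kudria and Luo~\cite{KL} recently proved that the analogous problem over every fixed finite field is NP-hard under randomized reductions. Over the reals, Bhattiprolu, Guruswami, Lee, and Ren~\cite{BGLR} proved that the sparsest vector of a subspace is hard to approximate. Gupte, Vafa, and Vaikuntanathan~\cite{GVV} derived hardness of noisy sparse regression from lattice problems.

NP-hardness alone would not tell us how far the algorithm of~\cite{MMST} can be extended. A reduction with polynomial blow-up turns exponential hardness into a bound $2^{g^c}$ for some $c>0$, which leaves room for efficient reconstruction at multiplicity $(\log n)^{1/c}$. We give reductions of nearly linear size. To our knowledge, no lower bound with exponent $g^{1-o(1)}$ was known under sparse observability from a worst-case assumption. Let $g$ be the largest geometric multiplicity, and suppress factors polynomial in the input length. For $2s$-sparse observable systems we prove the following.
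\begin{enumerate}
\item If the lattice problem $\mathrm{GapSVP}_{k^8}$ needs time $2^{\Omega(k)}$ in dimension $k$, then the SSR problem cannot be solved in time $2^{o(g/\log g)}$ (Theorem~\ref{thm:main}).
\item If polynomial-space algorithms for that lattice problem need time $k^{\Omega(k)}$, then no polynomial-space algorithm for the SSR problem runs in time $2^{o(g)}$ (Theorem~\ref{thm:main}). Under an average-case knapsack assumption, no algorithm at all does (Theorem~\ref{thm:knap}).
\item A randomized polynomial-space algorithm solves the SSR problem in expected time $2^g$ (Theorem~\ref{thm:alg}).
\item Expected polynomial time is therefore achievable for $g=O(\log n)$. It is impossible for $g=\omega(\log n\log\log n)$ under the assumption in (1), and for $g=\omega(\log n)$ under the knapsack assumption (Corollary~\ref{cor:threshold}).
\end{enumerate}
The lower bounds use at most $3g$ scalar sensors, and the system matrices may be any efficiently constructible sequence with the required multiplicities. The bounds persist under $\rho s$-sparse observability for every constant $\rho$, with the parameters of the assumptions adjusted to $\rho$.

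The proof can be understood through the lossy-function argument from cryptography~\cite{PW,GKPV,AKPW}. We build two random sensor networks that are computationally indistinguishable. The first is sparse observable. In the second, the residuals of the parity checks carry too few bits to identify a random attack. A reconstruction algorithm succeeds on the first and fails on the second, so it tells them apart.

The difficulty is the size of these networks. Sparse observability requires at least $2s$ parity checks, and over the reals a dense random check reveals on the order of $\log s$ bits. An attack on $s$ out of $O(s)$ sensors has only $O(s)$ bits of entropy in its location. Our main ingredient, Lemma~\ref{lem:cascade}, is a cascade of sparse checks that provides almost all of the required redundancy while revealing an arbitrarily small fraction of this entropy. Then $O(s/\log s)$ dense checks supply the rest.

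Sections~\ref{sec:prelim} and~\ref{sec:form} collect the cited results and state the problem and the assumptions. Section~\ref{sec:checks} constructs the parity checks. Section~\ref{sec:hard} proves the lower bounds, Section~\ref{sec:alg} gives the algorithm, and Section~\ref{sec:concl} concludes.

\section{PRELIMINARIES AND NOTATIONS}\label{sec:prelim}

Logarithms are in base two. For a square matrix $\bA$ we set
\[
g(\bA)=\max_{\lambda\in\mathbb{C}}\dim\ker(\bA-\lambda\mathbf{I}).
\]
For $T\subseteq\{1,\dots,M\}$, we write $\mathbb{R}^T$ for the space of vectors in $\mathbb{R}^M$ supported in $T$. We use the bound $\binom{a}{c}\le(3a/c)^c$.

The successive minima of a lattice $\Lambda\subset\mathbb{R}^k$ are $\lambda_1(\Lambda)\le\dots\le\lambda_k(\Lambda)$, and its dual is $\Lambda^*$. Banaszczyk~\cite{Ban} proved that
\begin{equation}\label{eq:transfer}
\lambda_1(\Lambda)\,\lambda_k(\Lambda^*)\le k.
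\end{equation}
In the problem $\mathrm{GapSVP}_\gamma$, we are given a rational basis of $\Lambda$ and a number $R>0$, and must distinguish $\lambda_1(\Lambda)\le R$ from $\lambda_1(\Lambda)>\gamma R$. A shortest nonzero vector of a lattice of rank $\beta$ can be found in time $2^{O(\beta)}$~\cite{MV}, or in time $\beta^{O(\beta)}$ and polynomial space~\cite{Kan}, up to factors polynomial in the input length.

\begin{theorem}[\cite{GN}]\label{thm:slide}
Given a lattice $\Lambda$ of rank $h\beta$, with integers $h,\beta\ge2$, and an oracle for shortest vectors in rank at most $\beta$, one can find in polynomial time a nonzero lattice vector of length at most $(2\beta)^{(h-1)\beta/(\beta-1)}\lambda_1(\Lambda)$.
\end{theorem}

In the Learning With Errors problem $\mathrm{LWE}_{k,Q,\alpha}$, a secret $\bz\in\mathbb{Z}_Q^k$ is drawn uniformly. A sample is a pair $(\bu,\langle\bu,\bz\rangle+\lfloor Q\nu\rceil\bmod Q)$, where $\bu\in\mathbb{Z}_Q^k$ is uniform, $\nu$ is a centered Gaussian of variance $\alpha^2/(2\pi)$, and $\lfloor\cdot\rceil$ rounds to the nearest integer. The task is to distinguish polynomially many such samples from uniform pairs. The advantage of a distinguisher is the difference between its two acceptance probabilities. The next statement combines a special case of Peikert's reduction with Regev's reduction from search to decision.

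\begin{theorem}[{\cite[Theorem 3.1]{Pei}, \cite[Section 4]{Reg}}]\label{thm:lwe}
Let $\alpha=\alpha(k)\in(0,1)$ and $\gamma=k/\alpha$, and let $\gamma\le\zeta\le Q\le k^{O(1)}$ with $Q$ prime. Given as an oracle a distinguisher for $\mathrm{LWE}_{k,Q,\alpha}$ with advantage $k^{-O(1)}$, a classical randomized polynomial-time algorithm solves all instances of $\mathrm{GapSVP}_\gamma$ in which the Gram--Schmidt vectors of the basis have length at least $1$, $\lambda_1(\Lambda)\le\zeta$, and $1\le R\le\zeta/\gamma$.
\end{theorem}

\section{PROBLEM FORMULATION}\label{sec:form}

\subsection{System Model}
We use the model of~\cite{MMST}:
\begin{equation}\label{eq:sys}
\bx(t+1)=\bA\bx(t),\qquad \by_i(t)=\bC_i\bx(t)+\be_i(t),\quad i=1,\dots,N.
\end{equation}
Here $\bx(t)\in\mathbb{R}^n$, and $\be_i$ vanishes unless sensor $i$ is attacked. A sensor is scalar if $\bC_i$ has one row. Let $\tau_i$ be the observability index of $(\bA,\bC_i)$. Stacking $\bC_i\bA^t$ and $\by_i(t)$ for $0\le t<\tau_i$ gives a matrix $\mathcal{O}_i$ and a vector $\mathbf{Y}_i$. The subspace
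\[
K_i=\ker\mathcal{O}_i=\{\bx:\bC_i\bA^t\bx=0\text{ for all }t\ge0\}
\]
is invariant under $\bA$.

\begin{definition}
System~\eqref{eq:sys} is $d$-sparse observable if it is observable after the deletion of any $d$ sensors. Equivalently, each $\bx\ne0$ lies outside $K_i$ for more than $d$ indices $i$.
\end{definition}

\subsection{State Reconstruction under Sparse Observability}
Throughout, $\rho\ge2$ is a fixed integer. The case $\rho=2$ is that of~\cite{MMST}, and larger values give the defender more redundancy.

\begin{problem}[$\mathrm{SSR}_\rho$]\ \\
{\bf Input:} Rational $\bA$, $\bC_i$, $\mathbf{Y}_i$ and an integer $s\ge1$, of total bit length $L$.\\
{\bf Promise:} The system is $\rho s$-sparse observable, and some $\bx^*$ satisfies $\mathbf{Y}_i=\mathcal{O}_i\bx^*$ for all but at most $s$ sensors.\\
{\bf Question:} Find $\bx^*$.
\end{problem}

The solution is unique. It is determined by a rational linear system, so it is rational and has bit length $\poly(L)$. We count bit operations. In the lower bounds, an algorithm \emph{solves} $\mathrm{SSR}_\rho$ if it returns $\bx^*$ with probability at least $1/2$ whenever the promise holds. On other inputs its output is arbitrary, and we stop it if it exceeds its time or space bound.

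\subsection{Hardness Assumptions}
Each lower bound uses just one of three assumptions. The first two concern worst-case lattices.

\begin{assumption}\label{as:svp}
For some $\delta>0$, no randomized algorithm solves $\mathrm{GapSVP}_{k^{3\rho+2}}$ in dimension $k$ in time $2^{\delta k}$ times a polynomial in the input length.
\end{assumption}

\begin{assumption}\label{as:space}
For some $\delta>0$, no randomized polynomial-space algorithm solves $\mathrm{GapSVP}_{k^{3\rho+2}}$ in dimension $k$ in time $k^{\delta k}$ times a polynomial in the input length.
\end{assumption}

Exponential hardness at polynomial approximation factors is a standard conjecture of lattice cryptography; see~\cite{ABB}. As far as we know, recent algorithms have improved only the constants in the exponents, both in general~\cite{Hhan} and in polynomial space~\cite{FGL}.

For the third assumption, divide $\{1,\dots,qs\}$ into $s$ consecutive groups of size $q$. Let $\mathcal{E}\subset\{0,1\}^{qs}$ be the set of vectors with exactly one $1$ in each group, so that $|\mathcal{E}|=q^s$.

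\begin{problem}[Planted knapsack]\label{prob:knap}\ \\
{\bf Input:} A vector $\mathbf{w}$ of $qs$ independent uniform integers in $[0,q^{(\rho+1)s})$, and the sum $\langle\mathbf{w},\be\rangle$ for a uniform $\be\in\mathcal{E}$.\\
{\bf Question:} Find $\be$.
\end{problem}

\begin{assumption}\label{as:knap}
There is a $\delta>0$ such that, for infinitely many powers of two $q$, no randomized algorithm solves Problem~\ref{prob:knap} with probability at least $1/3$ in time $q^{\delta s}$ for all large $s$.
\end{assumption}

Problem~\ref{prob:knap} is a planted $s$-SUM problem of density $1/(\rho+1)$; compare~\cite{IN,ASS}. Here the list size is fixed and the number of lists grows. Meeting in the middle solves it in time about $q^{s/2}$. Assumption~\ref{as:knap} is less standard than Assumption~\ref{as:svp}, and we use it only to remove logarithmic factors.

\section{PARITY CHECKS THAT REVEAL LITTLE}\label{sec:checks}

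In this section and the next we set
\[
q=2^b,\qquad M=qs,\qquad d=\rho s,
\]
where $b$ is a large constant and $s\to\infty$. The number of sets $T\subseteq\{1,\dots,M\}$ of size $d$ is
\begin{equation}\label{eq:sets}
\binom{M}{d}\le(3q/\rho)^d\le(2q)^d.
\end{equation}
We want a matrix $\bH$ in which every $d$ columns are independent, although most of its rows say little about $\be\in\mathcal{E}$. We start with a rank estimate based on an observation of Odlyzko~\cite{Odl}.

\begin{lemma}\label{lem:rank}
Let $V\subseteq\mathbb{R}^M$ be a subspace of dimension at most $r$. Let $\mathbf{R}$ be an $m\times M$ matrix, $m\ge r$, with independent entries, none of which takes any one value with probability greater than $\theta\le1$. For every integer $\ell\ge1$,
\[
\Pr[\dim(V\cap\ker\mathbf{R})\ge\ell]\le2^r\theta^{(m-r)\ell}.
\]
\end{lemma}

\begin{proof}
Choose a set $I$ of $\dim V$ coordinates and a basis $(\bv_i)_{i\in I}$ of $V$ whose restriction to $I$ is the standard basis. Condition on the columns of $\mathbf{R}$ outside $I$. Then $\mathbf{R}\bv_i$ is column $i$ of $\mathbf{R}$ plus a fixed vector. These vectors therefore have mutually independent entries, each obeying the bound $\theta$.

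On a fixed subspace of $\mathbb{R}^m$ of dimension at most $r$, some $r$ coordinates determine the others. So $\mathbf{R}\bv_i$ lies in the span of its predecessors with conditional probability at most $\theta^{m-r}$. If $\dim(V\cap\ker\mathbf{R})\ge\ell$, this happens for some $\ell$ indices, and there are at most $2^r$ ways to choose them.
\end{proof}

\begin{lemma}\label{lem:cascade}
Fix $\varepsilon>0$, and let $b$ be sufficiently large in terms of $\rho$ and $\varepsilon$. For large $s$, one can sample in polynomial time a $0/1$ matrix $\bF$ with $M$ columns, and there is a fixed set $\mathcal{Z}$ of at most $q^{\varepsilon s}$ vectors, such that:
\begin{enumerate}
\item with probability $1-o(1)$, $\dim(\mathbb{R}^T\cap\ker\bF)\le s^{2/3}$ for all $T$ of size $d$;
\item $\Pr[\bF\be\notin\mathcal{Z}]=o(1)$, uniformly in $\be\in\mathcal{E}$.
\end{enumerate}
The set $\mathcal{Z}$ can be listed in time $|\mathcal{Z}|\poly(s)$.
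\end{lemma}

\begin{proof}
Let $r_0$ be the power of two in $[d,2d)$, let $r_j=r_0/2^j$, and let $J$ be the first index with $r_J\le s^{2/3}$. For $0\le j<J$, draw a $2r_j\times M$ matrix $\bF_j$ whose entries are $1$ with probability
\[
p_j=\frac{8br_0}{r_j^2}
\]
and $0$ otherwise, all independently. Since $r_j>s^{2/3}$, we have $p_j\le16b\rho s^{-1/3}\le1/2$ for large $s$. The matrix $\bF$ is the stack of $\bF_0,\dots,\bF_{J-1}$. Each layer has half as many rows as the previous one and is four times as dense.

To prove (1), fix $T$ and put $V_0=\mathbb{R}^T$ and $V_{j+1}=V_j\cap\ker\bF_j$. Then $\dim V_0\le r_0$. Condition on the layers before $\bF_j$, and suppose that $\dim V_j\le r_j$. Lemma~\ref{lem:rank}, with $\theta=1-p_j$ and $\ell=r_j/2$, gives
\[
\Pr[\dim V_{j+1}>r_{j+1}]\le2^{r_j}\exp(-p_jr_j^2/2)\le2^{(1-4b)r_0}.
\]
By~\eqref{eq:sets} there are at most $2^{(b+1)r_0}$ sets $T$. The probability that some layer fails for some $T$ is thus at most $J\,2^{(2-3b)r_0}=o(1)$.

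To prove (2), note that $\|\bF_j\be\|_1$ is binomial with mean
\[
\mu_j=2r_jsp_j=16bs\,2^j.
\]
Let $\mathcal{Z}_j$ be the set of nonnegative integer vectors of length $2r_j$ with sum at most $2\mu_j$, and let $\mathcal{Z}=\prod_j\mathcal{Z}_j$. This set can be listed in lexicographic order. By the Chernoff bound, $\Pr[\bF\be\notin\mathcal{Z}]\le\sum_j\exp(-\mu_j/3)=o(1)$.

It remains to count $\mathcal{Z}$. Since $r_0\ge2s$, we have $\mu_j/r_j\le8b\,4^j$, and so
\[
|\mathcal{Z}_j|=\binom{2\mu_j+2r_j}{2r_j}\le\bigl(3(1+8b\,4^j)\bigr)^{2r_j}\le(32b\,4^j)^{2r_j}.
\]
Consequently,
\[
\log|\mathcal{Z}|\le2r_0\sum_{j\ge0}2^{-j}(5+\log b+2j)=r_0(28+4\log b)\le2\rho s(28+4\log b).
\]
This is at most $\varepsilon bs$ when $b$ is large.
\end{proof}

A few rows with large entries now remove what is left of the kernels.

\begin{lemma}\label{lem:complete}
Let $\bF$ be as in Lemma~\ref{lem:cascade}. Let $\bW$ be an $m\times M$ matrix, independent of $\bF$, with independent entries, none of which takes any one value with probability greater than $\theta<1$. Suppose that
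\begin{equation}\label{eq:enough}
(m-s^{2/3})\log(1/\theta)\ge(b+2)\rho s.
\end{equation}
Then, with probability $1-o(1)$, every $d$ columns of $\bH=\begin{bmatrix}\bF\\ \bW\end{bmatrix}$ are linearly independent.
\end{lemma}

\begin{proof}
Fix $\bF$ satisfying Lemma~\ref{lem:cascade}(1). Apply Lemma~\ref{lem:rank} to each space $\mathbb{R}^T\cap\ker\bF$, with $r=\lfloor s^{2/3}\rfloor$ and $\ell=1$. By~\eqref{eq:sets} and~\eqref{eq:enough}, the total failure probability is at most $(2q)^d\,2^r(4q)^{-d}=2^{r-d}=o(1)$.
\end{proof}

\section{SSR IS HARD UNDER SPARSE OBSERVABILITY}\label{sec:hard}

\subsection{From Parity Checks to Sensors}
We first show that a decoding problem can be placed inside any plant of sufficiently large geometric multiplicity, whatever its eigenvalues and Jordan blocks.

\begin{lemma}\label{lem:embed}
Suppose we are given $s$, an integer matrix $\bH$ with $M\ge d=\rho s$ columns, a rational vector $\boldsymbol{\sigma}$ in its image, and a rational matrix $\bA$ with $g=g(\bA)\ge M$. In polynomial time we can construct an input of $\mathrm{SSR}_\rho$ with system matrix $\bA$ and at most $3g$ scalar sensors, having the following property. If every $d$ columns of $\bH$ are independent and $\boldsymbol{\sigma}=\bH\be$ for some $\be$ with at most $s$ nonzero entries, then the promise holds, and $\be$ can be computed from $\bx^*$ in polynomial time.
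\end{lemma}

\begin{proof}
Let the columns of $\bG_0\in\mathbb{Q}^{M\times g_0}$ be a basis of $\ker\bH$. Let $\bG_1$ be the Vandermonde matrix with $g-g_0$ columns and nodes $1,\dots,g-g_0+d$; it is omitted if $g_0=g$. The block diagonal matrix $\bG=\operatorname{diag}(\bG_0,\bG_1)$ has $g$ columns and at most $M+g+d\le3g$ rows. Solve $\bH\by_0=\boldsymbol{\sigma}$ by Gaussian elimination, and pad $\by_0$ with zeros to obtain a vector $\by$ with one entry per row of $\bG$.

Next we use the rational canonical form, which is computable in polynomial time together with its change of basis (see~\cite{GS} and the references there). It writes $\bA$ as a direct sum of companion matrices of the nonconstant invariant factors $f_1\mid f_2\mid\cdots$. The geometric multiplicity of $\lambda$ is the number of these factors that vanish at $\lambda$, so there are exactly $g$ of them. Take each companion matrix in shift form, and let $\mathbf{D}\in\mathbb{Q}^{g\times n}$ read the first coordinate of each block. Then $\bx\mapsto(\mathbf{D}\bA^t\bx)_{t\ge0}$ is a bijection onto the $g$-tuples of sequences whose $l$th member obeys the linear recurrence with characteristic polynomial $f_l$.

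Let $\phi$ obey the recurrence of $f_1$, with initial values $1,0,\dots,0$. As $f_1$ divides every $f_l$, the sequence $\phi$ obeys all $g$ recurrences. Hence for each $\bz\in\mathbb{R}^g$ there is a state $\bx_{\bz}$ with
\[
\mathbf{D}\bA^t\bx_{\bz}=\phi(t)\bz\qquad\text{for all }t\ge0.
\]
The sensors of our instance are the rows of $\bC=\bG\mathbf{D}$, and the measurement vector at time $t$ is $\phi(t)\by$. Only times $t<n$ are needed, so the construction takes polynomial time.

Now assume the hypotheses on $\bH$ and $\boldsymbol{\sigma}$. For every $\bz\ne0$, the vector $\bG\bz$ has more than $d$ nonzero entries. For the block $\bG_0$ this is the hypothesis on $\bH$. For $\bG_1$ it holds because a nonzero polynomial of degree less than $g-g_0$ has fewer than $g-g_0$ roots. If $\bx\neq0$, then $\mathbf{D}\bA^t\bx\ne0$ for some $t$, so $\bC\bA^t\bx$ has more than $d$ nonzero entries. The system is therefore $d$-sparse observable.

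Finally, $\by_0-\be\in\ker\bH$, so $\by=\bG\bz+\bar{\be}$ for some $\bz$, where $\bar{\be}$ is $\be$ padded with zeros. Thus $\phi(t)\by=\bC\bA^t\bx_{\bz}+\phi(t)\bar{\be}$. The promise holds with $\bx^*=\bx_{\bz}$, and $\bar{\be}=\by-\bC\bx^*$.
\end{proof}

\subsection{Lower Bounds from Worst-Case Lattice Problems}

\begin{proposition}\label{prop:lwe}
Let $\alpha=k^{-3\rho-1}$ and $k^{3\rho+1}\le Q\le k^{O(1)}$. For large $k$ there is an explicit $M=\Theta(k\log Q)$ with the following property. Let $\bA$ be any rational matrix with $g(\bA)\ge M$. Any algorithm that solves $\mathrm{SSR}_\rho$ for $\bA$ with at most $3g(\bA)$ scalar sensors gives a distinguisher for $\mathrm{LWE}_{k,Q,\alpha}$ with advantage at least $1/(3M)$. The distinguisher calls the algorithm once, and otherwise takes time polynomial in $k$ and the bit length of $\bA$.
\end{proposition}

\begin{proof}
Fix $b\ge20$ large enough for Lemma~\ref{lem:cascade} with $\varepsilon=1/20$, and set
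\[
s=\Bigl\lceil\frac{20k\log Q}{b}\Bigr\rceil,\qquad M=qs,\qquad P=s^{3\rho},\qquad m=\Bigl\lfloor\frac{2bs}{5\log s}\Bigr\rfloor.
\]
Since $s=\Theta(k\log k)$, for large $k$ we have
\begin{equation}\label{eq:params}
P\le Q,\qquad\alpha\sqrt{k}\le\frac{1}{2P},\qquad Q^k\le q^{s/20}.
\end{equation}

Consider the following test on a matrix $\mathbf{B}\in\{0,\dots,Q-1\}^{m\times M}$. Round it entrywise to $\bW=\lfloor P\mathbf{B}/Q\rfloor$. Sample $\bF$ as in Lemma~\ref{lem:cascade}, and stack $\bF$ and $\bW$ into $\bH$. Draw a uniform $\be\in\mathcal{E}$. Apply Lemma~\ref{lem:embed} to $\boldsymbol{\sigma}=\bH\be$, run the algorithm, and accept if the recovered vector is $\be$.

\smallskip\noindent\textbf{Uniform case.} Let $\mathbf{B}$ be uniform. The entries of $\bW$ are independent, and each value has probability at most $\lceil Q/P\rceil/Q\le2/P$. With $\theta=2/P$,
\[
(m-s^{2/3})\log(1/\theta)=\bigl(\tfrac65-o(1)\bigr)b\rho s\ge(b+2)\rho s.
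\]
By Lemmas~\ref{lem:complete} and~\ref{lem:embed}, the test accepts with probability at least $1/2-o(1)$.

\smallskip\noindent\textbf{Structured case.} Let $\mathbf{B}=\mathbf{U}\mathbf{S}+\boldsymbol{\Delta}\bmod Q$. Here $\mathbf{U}$ and $\mathbf{S}$ are uniform matrices over $\{0,\dots,Q-1\}$ of sizes $m\times k$ and $k\times M$, and $\boldsymbol{\Delta}$ has independent entries $\lfloor Q\nu\rceil$. We have $\Pr[|\nu|>\alpha\sqrt{k}]\le2\exp(-\pi k)$. So, by~\eqref{eq:params}, with probability $1-o(1)$ all entries of $\boldsymbol{\Delta}$ have absolute value at most $Q/(2P)+1/2\le Q/P$. In that event,
\[
\bW=\frac{P}{Q}\mathbf{U}\mathbf{S}+\boldsymbol{\Theta}-P\mathbf{K},
\]
where $\mathbf{K}$ is an integer matrix and the entries of $\boldsymbol{\Theta}$ have absolute value at most $2$.

We count the values of $\bW\be$ over $\be\in\mathcal{E}$. There are at most $Q^k$ values of $\mathbf{S}\be\bmod Q$. Once this value is fixed, each entry of $\bW\be$ is an integer within $2s$ of a fixed coset of $P\mathbb{Z}$ in $\mathbb{R}$. It thus has at most $4s+1$ possible residues modulo $P$. It also lies in $[0,Ps)$, so it has at most $s(4s+1)\le5s^2$ possible values. The vectors $\be$ with $\bF\be\in\mathcal{Z}$ therefore produce at most
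\begin{equation}\label{eq:count}
|\mathcal{Z}|\,Q^k(5s^2)^m\le q^{s/20}\,q^{s/20}\,q^{(4/5+o(1))s}=q^{(9/10+o(1))s}
\end{equation}
different vectors $\bH\be$.

For fixed $\bH$ and fixed internal randomness, the recovered vector depends on $\be$ only through $\bH\be$. It is correct for at most one $\be$ per value of $\bH\be$. Since $|\mathcal{E}|=q^s$, Lemma~\ref{lem:cascade}(2) and~\eqref{eq:count} show that the test accepts with probability $o(1)$. This argument does not require the promise to hold.

\smallskip\noindent\textbf{The distinguisher.} Given $m$ samples, arrange them as a matrix $\mathbf{U}$ and a column $\mathbf{c}$. Choose a uniform $j\in\{1,\dots,M\}$. Generate the first $j-1$ columns of $\mathbf{B}$ as in the structured case, using this $\mathbf{U}$ with fresh secrets and errors. Put $\mathbf{c}$ in column $j$, make the later columns uniform, and run the test. The differences of acceptance probabilities telescope over $j$, so the advantage is at least $(1/2-o(1))/M\ge1/(3M)$.
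\end{proof}

Call a sequence $(\bA_g)_{g\ge1}$ of rational square matrices \emph{admissible} if $g(\bA_g)=g$ and $\bA_g$ can be computed in time $\poly(g)$. The simplest example is $\bA_g=\mathbf{I}_g$. We can now prove the main result. Spending exponential time on basis reduction to make the modulus polynomial is an idea that we take from~\cite{ABB}.

\begin{theorem}\label{thm:main}
Let $(\bA_g)$ be any admissible sequence. Restrict $\mathrm{SSR}_\rho$ to inputs with system matrix $\bA_g$ and at most $3g$ scalar sensors.
\begin{enumerate}
\item Under Assumption~\ref{as:svp}, no randomized algorithm solves it in time $2^{o(g/\log g)}\poly(L)$.
\item Under Assumption~\ref{as:space}, no randomized polynomial-space algorithm solves it in time $2^{o(g)}\poly(L)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\alpha=k^{-3\rho-1}$ and $\gamma=k/\alpha=k^{3\rho+2}$, and let $(\Lambda,R)$ be an instance of $\mathrm{GapSVP}_\gamma$. Fix an integer $h\ge3$ and put $\beta=\lceil k/h\rceil$. We may take $k$ large, so that $h\le\beta\le k/2$.

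We first improve the basis. A lattice of rank at most $k$ can be padded to rank $h\beta$ with orthogonal vectors too long to affect the result. So Theorem~\ref{thm:slide} approximates its shortest vector within a factor $(2\beta)^{(h-1)\beta/(\beta-1)}\le k^h$. Apply this to $\Lambda^*$, divide the output by an integer to make it primitive, project $\Lambda^*$ orthogonally to it, and repeat on the projection. Lifting the vectors found gives a basis of $\Lambda^*$ that has them as its Gram--Schmidt vectors. Size reduction of the lifts keeps the bit lengths polynomial.

Each of the projected lattices contains a nonzero vector of length at most $\lambda_k(\Lambda^*)$. By~\eqref{eq:transfer}, all these Gram--Schmidt lengths are at most $k^{h+1}/\lambda_1(\Lambda)$. The dual basis in reverse order is a basis of $\Lambda$, and its Gram--Schmidt lengths are their reciprocals. Rescale $\Lambda$ and $R$ so that the smallest of those lengths lies in $[1,2]$. Then
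\[
1\le\lambda_1(\Lambda)\le2k^{h+1}.
\]
If $R<1$ or $R>2k^{h+1}$, this decides the instance. Otherwise Theorem~\ref{thm:lwe} applies, with $\zeta=2k^{h+1}\gamma$ and a prime $Q\in[\zeta,2\zeta]$.

Proposition~\ref{prop:lwe}, with $\bA=\bA_M$, supplies the distinguisher. For each fixed $h$, we have thus solved $\mathrm{GapSVP}_\gamma$ in polynomial time with calls of two kinds:
\begin{itemize}
\item shortest vector computations in rank at most $\lceil k/h\rceil$;
\item calls to the SSR algorithm with $g=M=\Theta(k\log k)$ and $L=\poly(k)$.
\end{itemize}
An algorithm as in (1) answers the second kind in time $2^{o(k)}$. The total time is then $2^{O(k/h)+o(k)}$ up to polynomial factors, with an absolute constant in the $O(\cdot)$. For large $h$ this contradicts Assumption~\ref{as:svp}. An algorithm as in (2) answers them in time $k^{o(k)}$ and polynomial space. Using~\cite{Kan} for the first kind gives time $k^{O(k/h)+o(k)}$ and polynomial space. For large $h$ this contradicts Assumption~\ref{as:space}.
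\end{proof}

\begin{remark}
For $\bA_g=\mathbf{I}_g$ with $g\ge2$, no scalar sensor observes the eigenvalue $1$. These systems are sparse observable but not eigenvalue observable, which is the case conjectured to be intractable in~\cite{MMST}. The adversary needs no knowledge of the plant: it adds a unit bias to one random sensor in each of $s$ groups. Since $N\le3g$, Assumption~\ref{as:svp} also rules out time $2^{o(N/\log N)}\poly(L)$, whereas exhaustive search takes time $2^N\poly(L)$.
\end{remark}

\subsection{A Fully Exponential Lower Bound from Knapsack}
In the preceding reduction, the small size of $\mathcal{Z}$ limited what the algorithm could learn. It also makes $\bF\be$ cheap to guess, and this yields a reduction with $g=O(s)$.

\begin{theorem}\label{thm:knap}
Under Assumption~\ref{as:knap}, no randomized algorithm solves the restricted problem of Theorem~\ref{thm:main} in time $2^{o(g)}\poly(L)$.
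\end{theorem}

\begin{proof}
Suppose that one does. Take $\delta$ from Assumption~\ref{as:knap}. Choose one of its values $q=2^b$ with $b>2\rho$ and $b$ large enough for Lemma~\ref{lem:cascade} with $\varepsilon=\delta/2$. Given an input of Problem~\ref{prob:knap}, set
\[
a=\lfloor s^{1/4}\rfloor,\qquad m=\lfloor(\rho+1)bs/a\rfloor.
\]
Let column $i$ of $\bW$ consist of the $m$ lowest digits of $w_i$ in base $2^a$. These entries are independent and uniform. With $\theta=2^{-a}$, the left side of~\eqref{eq:enough} is $(\rho+1)bs-o(s)$, so~\eqref{eq:enough} holds for large $s$. Sample $\bF$ and form $\bH$ as in Lemma~\ref{lem:complete}.

When the $s$ selected integers are added in base $2^a$, every carry lies in $\{0,\dots,s-1\}$. The carries and the known sum determine the digit sums $\bW\be$. Listing all carries and all members of $\mathcal{Z}$ gives at most
\[
s^m|\mathcal{Z}|\le q^{(\delta/2+o(1))s}
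\]
candidates for $\bH\be$. For each candidate in the image of $\bH$, apply Lemma~\ref{lem:embed} with $\bA=\bA_M$ and run the algorithm. Return any recovered vector that lies in $\mathcal{E}$ and has the correct sum.

With probability $1-o(1)$, the true $\bH\be$ is listed and every $d$ columns of $\bH$ are independent. The probability that another member of $\mathcal{E}$ has the same sum is at most $q^s/q^{(\rho+1)s}=o(1)$. So we return $\be$ with probability at least $1/2-o(1)$. Since $q$ is fixed, each call takes time $2^{o(qs)}=2^{o(s)}$. The total time is $q^{(\delta/2+o(1))s}$, a contradiction.
\end{proof}

\section{MULTIPLICITIES THAT ALLOW POLYNOMIAL TIME}\label{sec:alg}

We now show that these lower bounds have essentially the right form. The algorithm combines the eigenspace viewpoint of~\cite{MMST} with the random choice of trusted measurements used in information-set decoding~\cite{Pra,BK}. It treats one irreducible factor of the characteristic polynomial at a time, so algebraic multiplicities affect only the polynomial overhead.

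\begin{theorem}\label{thm:alg}
A randomized polynomial-space algorithm solves $\mathrm{SSR}_\rho$ without error in expected time
\[
\Bigl(\frac{\rho}{\rho-1}\Bigr)^{g(\bA)}\poly(L)\le2^{g(\bA)}\poly(L).
\]
The sensors may be vector-valued.
\end{theorem}

\begin{proof}
We work over $\mathbb{Q}$. For each sensor choose $\bv_i$ with $\mathcal{O}_i\bv_i=\mathbf{Y}_i$, or put $\bv_i=0$ if there is none. Call sensor $i$ good if $\bx^*-\bv_i\in K_i$. At most $s$ sensors are not good.

Factor the characteristic polynomial of $\bA$ into irreducibles $\pi_1\cdots\pi_r$, with repetition, in polynomial time~\cite{LLL}. Put $\psi_j=\pi_{j+1}\cdots\pi_r$ and $\bu_j=\psi_j(\bA)\bx^*$. Then $\bu_0=0$ and $\bu_r=\bx^*$, and every $\bu_j$ has bit length $\poly(L)$. By the invariance of $K_i$,
\[
\pi_j(\bA)\bu_j=\bu_{j-1},\qquad\bu_j\in X_{ij}:=\psi_j(\bA)\bv_i+K_i\quad\text{for all good }i.
\]

To find $\bu_j$ from $\bu_{j-1}$, repeat the following trial. Start with the affine space $X=\{\bu:\pi_j(\bA)\bu=\bu_{j-1}\}$. While $X$ has positive dimension, choose $i$ uniformly among the sensors for which $K_i$ does not contain the direction space of $X$, and replace $X$ by $X\cap X_{ij}$. The trial fails if $X$ becomes empty. Otherwise it ends with a single point, which is accepted if it lies in $X_{ij}$ for all but at most $s$ sensors.

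The point $\bu_j$ passes this test. If $\bu$ also passes, then $\bu-\bu_j\in K_i$ for all but at most $2s$ sensors, so $\bu=\bu_j$. Hence no wrong point is accepted.

The initial direction space is $\ker\pi_j(\bA)$. Since $\pi_j$ has distinct roots, its dimension over $\mathbb{Q}$ is at most $g(\bA)\deg\pi_j$. It is therefore a vector space of dimension at most $g(\bA)$ over the field $\mathbb{Q}[z]/(\pi_j)$, with $z$ acting as $\bA$. Later direction spaces are $\bA$-invariant, so they are subspaces over this field. They decrease strictly, so a trial makes at most $g(\bA)$ choices.

By sparse observability, each choice is among more than $\rho s$ sensors. It is thus good with conditional probability at least $1-1/\rho$. If all choices are good, the trial returns $\bu_j$. The expected number of trials is at most $(\rho/(\rho-1))^{g(\bA)}$ for each of the $r\le n$ values of $j$, and each trial takes polynomial time and space.
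\end{proof}

\begin{corollary}\label{cor:threshold}
For a function $\kappa$, restrict $\mathrm{SSR}_\rho$ to systems with $n$ states and $g(\bA)\le\kappa(n)$.
\begin{enumerate}
\item If $\kappa(n)=O(\log n)$, it can be solved in expected polynomial time.
\item If $\kappa(n)=\omega(\log n\log\log n)$ and Assumption~\ref{as:svp} holds, it has no randomized polynomial-time algorithm.
\item If $\kappa(n)=\omega(\log n)$ and Assumption~\ref{as:knap} holds, it has no randomized polynomial-time algorithm.
\end{enumerate}
\end{corollary}

\begin{proof}
Part (1) follows from Theorem~\ref{thm:alg}. For the other parts, let $\bA$ be the direct sum of $\mathbf{I}_M$ and one nilpotent Jordan block of size $n-M$, so that $g(\bA)=M$. Suppose that a polynomial-time algorithm exists.

For (2), use this matrix in the proof of Theorem~\ref{thm:main}, with $n=2^{\lceil k/h\rceil}$. For fixed $h$ we have $M=O(k\log k)=O(\log n\log\log n)$, so $M\le\min\{n,\kappa(n)\}$ for large $k$. Constructing and solving each instance takes time $n^{O(1)}=2^{O(k/h)}$, with a constant independent of $h$. Taking $h$ large contradicts Assumption~\ref{as:svp}.

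For (3), use it in the proof of Theorem~\ref{thm:knap}, with $n=2^s$. Then $M=q\log n\le\min\{n,\kappa(n)\}$ for large $s$. Each instance takes time at most $2^{cs}$ for large $s$, with $c$ independent of $q$. Choosing $b>4c/\delta$ gives total time at most $q^{(3\delta/4+o(1))s}$, contrary to Assumption~\ref{as:knap}.
\end{proof}

\section{CONCLUSION}\label{sec:concl}

With randomization, the unit multiplicity condition of~\cite{MMST} can be relaxed to logarithmic multiplicity. If lattice problems are exponentially hard at polynomial approximation factors, this is the limit up to a factor $\log\log n$. Under that assumption, neither a constant factor of extra sensor redundancy nor the choice of an admissible family of dynamics avoids a nearly exponential dependence on the multiplicity.

Several gaps remain. All our lower bounds are conditional. We obtain the exponent $\Theta(g)$ only under the knapsack assumption or, for polynomial-space algorithms, under Assumption~\ref{as:space}, and we have not derived it from the Exponential Time Hypothesis. The constant $q$ in the reductions is very large, so the bounds are purely asymptotic. In particular, they do not decide whether the base $2$ in Theorem~\ref{thm:alg} is optimal.

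\end{document}
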